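# Speed versus Accuracy of the Dirichlet-Neumann Algorithm on a High Contrast Checkerboard

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a red-black checkerboard with coefficient ratio $\epsilon$, the condition number $\kappa$ of the Dirichlet-Neumann algorithm is known to be at most $1+C\epsilon(1+\log(H/h))^2$. We ask whether $\kappa$ can be close to 1 when the discrete solution is accurate. We consider conforming P1 elements on the square checkerboard, with a nondegenerate source such as a fixed positive one. In this setting the answer is no, and we find the exact trade-off as $\epsilon\to0$. On every shape-regular mesh, the relative energy error $\eta$ of the solution on the black squares, extended harmonically to the red ones, satisfies
$$\eta^2\ge \frac{2}{1+e^{\pi\sqrt{\kappa-1}}}-C\epsilon^{1/4}.$$
Quasi-uniform meshes attain this bound up to the remainder. On these meshes we also find the exact leading constant, $64/\pi^4$, in the condition number estimate, and the error after any fixed number $m$ of conjugate gradient steps from zero. Minimized over the mesh size, this error tends, as $\epsilon\to 0$, to a number of order $(0.2656\ldots)^m$. All estimates are uniform in the number of subdomains.

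**Keywords:** Discontinuous coefficients, Finite elements, Domain decomposition, Cross points, Lower bounds.

## 1 Introduction

Domain decomposition methods for diffusion problems are usually designed to be insensitive to jumps of the coefficient. Some of them even profit from the jumps. This was observed for two subdomains by Gander and Dubois [5], and for a Robin-type method on a red-black partition by Liu and Xu [10]. For a checkerboard with coefficients $\nu_R\le\nu_B$, Na and Xu [11] proved that the Dirichlet-Neumann (D-N) algorithm satisfies
$$\kappa\le 1+C\epsilon(1+\log(H/h))^2,\qquad \epsilon=\nu_R/\nu_B,$$
and they observed convergence in one step at high contrast. Liang, Ma, Wu and Xu [9] recently obtained the same bound for arbitrary colourings by adding a coarse space. The squared logarithm is classical [14], and Brenner and Sung [3] showed that its order is sharp for two related preconditioners.

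It is also known that checkerboards are hard to discretize. Kellogg [7] described the singularities at the cross points. Keller [6] found that a contact between two highly conducting squares has conductance of about $\sqrt{\nu_R\nu_B}$, and networks of such contacts appear in [2]. The difficulties of standard numerical methods are discussed in [1], and those of a posteriori estimators in [8].

The first group of results concerns convergence to the discrete solution. Can the gain in speed be kept on a discretization that approximates the differential equation? We show that on the square checkerboard it cannot. On quasi-uniform meshes, speed and accuracy are governed by the single number
$$t=\frac4\pi\sqrt\epsilon\,\log\frac Hh .$$
Let $\eta$ be the relative error defined in (2.2), let $u_h$ be the discrete solution, and let $u^m$ be the $m$th conjugate gradient iterate from zero. For sources satisfying (2.3), and up to remainders that vanish as $\epsilon\to0$, we prove
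$$\sqrt{\kappa-1}=\frac{2t}{\pi},\qquad \eta(u_h)^2=1-\tanh t,\qquad \eta(u^m)^2=1-\tau_m(t).$$
Here $\tau_m$ is an explicit rational function, a convergent of Lambert's continued fraction for $\tanh$. Eliminating $t$ from the first two formulas gives a relation between $\kappa$ and $\eta$. Our main theorem says that no shape-regular mesh, however it is graded, improves this relation. We also prove a weaker relation, sharp in its class, for arbitrary conforming spaces. We are not aware of earlier exact relations of this kind.

The reason is as follows. The algorithm is fast when the red energy of every discrete harmonic function is much smaller than its black energy. The singular part of the exact solution, however, has equal energies in the two colours.

Section 2 describes the problem and the algorithm. Section 3 reduces the energies to one-dimensional integrals at the cross points. Section 4 treats quasi-uniform meshes, and Section 5 treats general meshes and spaces.

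## 2 Model problem and the Dirichlet-Neumann algorithm

Divide $\Omega=(0,1)^2$ into $N\times N$ squares of side $H=1/N$, $N\ge4$, coloured as a checkerboard. Let $\Omega_R,\Omega_B$ be the red and black parts and $\Gamma$ their interface. Vertices of squares inside $\Omega$ are *cross points*. A square is *floating* if it does not touch $\partial\Omega$. After division by $\nu_B$, the problem is
$$-\nabla\cdot(\nu\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{2.1}$$
with $f\in L^2(\Omega)$, $\nu=1$ in $\Omega_B$ and $\nu=\epsilon\in(0,1]$ in $\Omega_R$.

A *mesh* is a conforming shape-regular triangulation that resolves the squares and has largest element diameter $h<H/2$. Let $W\subset H^1_0(\Omega)$ be its P1 space and $u_h\in W$ the Galerkin solution.

Put $X=H_0^1(\Omega)|_{\Omega_B}$ and $W_B=W|_{\Omega_B}$. Let $\mathcal H:X\to H^1_0(\Omega)$ and $\mathcal H_h:W_B\to W$ be the harmonic and discrete harmonic extensions into the red squares. Define
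$$b(v,w)=\int_{\Omega_B}\nabla v\cdot\nabla w,\quad |v|_B^2=b(v,v),\quad |v|_R=|\mathcal Hv|_{1,\Omega_R},\quad |v|_{R,h}=|\mathcal H_hv|_{1,\Omega_R},$$
$$\|v\|_a^2=|v|_B^2+\epsilon|v|_R^2,\qquad \|v\|_h^2=|v|_B^2+\epsilon|v|_{R,h}^2 .$$
We use the same letters for $u,u_h$ and their restrictions to $\Omega_B$. Then $(u,v)_a=(f,\mathcal Hv)$ for $v\in X$, and $(u_h,v)_h=(f,\mathcal H_hv)$ for $v\in W_B$. The relative error of $v\in X$ is
$$\eta(v)=\|u-v\|_a/\|u\|_a .\tag{2.2}$$
This omits only the solutions of the local Dirichlet problems with source $f$ in the red squares, which require no iteration. If $f=0$ in $\Omega_R$, then $\eta$ is a lower bound for the usual relative energy error.

In each red square, let $\phi_f\in H^2\cap H^1_0$ solve $-\Delta\phi_f=f$. The load on a floating black square $\Omega_i$ is
$$F_i=\int_{\Omega_i}f-\int_{\partial\Omega_i}\partial_n\phi_f ,$$
where $n$ points out of the red neighbours. Writing $|\cdot|$ for the Euclidean norm, we assume
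$$0<H\|f\|_{0,\Omega}\le C_f|F|.\tag{2.3}$$
For fixed $N$ this only says $F\ne0$. If $f>0$, then $F_i\ge\int_{\Omega_i}f$ and $|F|\ge H\sum_iF_i$. Hence every fixed positive source, including that of [11], satisfies (2.3) uniformly in $N$.

We now describe the algorithm of [11, Section 4]. Let $Z\subset W_B$ consist of the functions vanishing at all nodes of $\Gamma$ other than cross points, and let $Y$ be its $b$-orthogonal complement in $W_B$. A function $y\in Y$ is determined by its values at those nodes. Let $Ey$ minimize $\|\cdot\|_h$ over $y+Z$. The Schur complements of [11] are
$$\langle\widetilde Sy,y\rangle=\|Ey\|_h^2,\qquad \langle\widetilde S_By,y\rangle=|y|_B^2 .$$
Put $A=\widetilde S_B^{-1}\widetilde S$ and $\kappa=\lambda_{\max}(A)/\lambda_{\min}(A)$.

**Algorithm 2.1 (The D-N algorithm).**

**Step 1** Find $\psi_f\in Z$ with $(\psi_f,\psi)_h=(f,\mathcal H_h\psi)$ for all $\psi\in Z$.

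**Step 2** Starting from zero, apply $m$ conjugate gradient steps, preconditioned by $\widetilde S_B$, to
$$\langle\widetilde Sy,\varphi\rangle=(f,\mathcal H_hE\varphi)\qquad\forall\varphi\in Y.$$
Call the result $y^m$.

**Step 3** Set $u^m=\psi_f+Ey^m$.

Define $g\in Y$ by $b(g,\varphi)=(f,\mathcal H_hE\varphi)$, and let $\mathcal K_m=\operatorname{span}\{g,\dots,A^{m-1}g\}$. Then $u^m-\psi_f$ is the $(\cdot,\cdot)_h$-orthogonal projection of $u_h$ onto $E\mathcal K_m$.

Throughout,
$$L=\tfrac4\pi\log(H/h),\qquad t=\sqrt\epsilon L,\qquad \delta=\epsilon^{1/4}.$$
Constants depend only on $C_f$, on shape regularity, and on quasi-uniformity where it is assumed. Statements involving $\eta$ are made for $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is such a constant. In the proofs we rescale to $H=1$. This preserves the energies, $F$ and $H\|f\|_0$.

## 3 Influence of the cross points on the energy

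Around a cross point $c$, use polar coordinates $(r,\theta)$ for $r<1/4$ and put
$$s=\frac4\pi\log\frac1{4r}.$$
Thus $s=L$ corresponds to $r=h/4$. The Dirichlet integral over a sector becomes
$$\iint\Big(\frac4\pi v_s^2+\frac\pi4v_\theta^2\Big)\,d\theta\,ds.\tag{3.1}$$

Label the two black squares at $c$ by $c^+$ and $c^-$. Let $d_{v,c}(s)$ be the angular mean of $v$ in $c^+$ minus that in $c^-$. Write $d_v=(d_{v,c})_c$, and let $\|d_v\|_0$ be its $L^2(0,\infty)$ norm. Let $\mathcal E_c(s)$ be the black energy of $v$ within the radius corresponding to $s$. By (3.1) and the Cauchy-Schwarz inequality,
$$\int_{s_1}^{s_2}|d_{v,c}'|^2\le\mathcal E_c(s_1)-\mathcal E_c(s_2).\tag{3.2}$$
In particular, when $d_v\in L^2$,
$$|d_v(0)|^2\le2\|d_v\|_0|v|_B.\tag{3.3}$$

For a vector $x$ indexed by the floating black squares, extended by zero to the other black squares, put $(Dx)_c=x_{c^+}-x_{c^-}$. The map $D$ is injective and $\|D\|^2\le8$. Let $x(v)$ be the vector of means of $v$ over the floating black squares. The trace and Poincaré-Friedrichs inequalities give
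$$|Dx(v)-d_v(0)|\le C|v|_B.\tag{3.4}$$

**Lemma 3.1.** *Let $v\in W_B$, and let $h_c$ be the largest diameter of an element at $c$. Then*
$$|d_{v,c}(s)|^2\le C\big(1+\log_+(r/h_c)\big)\mathcal E_c(s).\tag{3.5}$$
*If the mesh is quasi-uniform, then*
$$|d_v(L)|^2+h^2|d_v(0)|^2+\int_0^\infty\min\{1,h^2/r^2\}|d_v|^2ds\le C|v|_B^2,\tag{3.6}$$
$$\|d_v\|_0\le(2L/\pi+C)|v|_B.\tag{3.7}$$

*Proof.* The elements at $c$ cover a disc of radius $c_0h_c\le1/4$. In this disc $v-v(c)$ is linear on each of a bounded number of nondegenerate sectors. Hence $|d_{v,c}|^2\le C\mathcal E_c$ there, and $\mathcal E_c$ is proportional to $r^2$. For larger radii we use (3.2). This proves (3.5), and (3.6) follows by integration.

By (3.5), $|d_{v,c}(L)|^2\le C_1\mathcal E_c(L)$. Continue $d_v|_{[0,L]}$ linearly to zero on $[L,L+C_1]$. By (3.2), the derivative of the resulting function has $L^2$ norm at most $|v|_B$. The sharp Poincaré inequality gives
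$$\|d_v\|_{L^2(0,L)}\le\tfrac2\pi(L+C_1)|v|_B.$$
The part $s>L$ is bounded by (3.6). ∎

The next lemma identifies the red energy with leading constant one.

**Lemma 3.2.** *For $v\in X$,*
$$\big|\,|v|_R-\|d_v\|_0\big|\le C|v|_B.\tag{3.8}$$
*If the mesh is quasi-uniform and $v\in W_B$, then*
$$\|d_v\|_0-C|v|_B\le\min_{\psi\in Z}|v+\psi|_{R,h}\le|v|_{R,h}\le\|d_v\|_0+C|v|_B.\tag{3.9}$$

*Proof.* We begin with the lower bounds. For almost every $s$, the increment of $\mathcal Hv$ along either red arc at $c$ equals $\pm d_{v,c}(s)$, up to $C$ times the $L^2$ norm of $v_\theta$ on the black arcs. An increment $\Delta$ contributes at least $\Delta^2/2$ to the inner integral in (3.1). There are two red arcs, so $|v|_R\ge\|d_v\|_0-C|v|_B$. For (3.9), apply this argument to $\mathcal H_h(v+\psi)$ on $r\ge h$, where the trace of $\psi$ vanishes. The part $r<h$ of $d_v$ is bounded by (3.6).

For the upper bounds, let $Q$ be a red square. Fix a partition of unity $\chi_1,\dots,\chi_4$ on $Q$, smooth except at the corners, with $\chi_k=1$ on the $k$th side. In each corner sector of radius $1/4$, we require that only the two functions of the adjacent sides are nonzero, and that they are affine in $\theta$. Let $v^k$ be the reflection of $v$ across the $k$th side, with $v^k=0$ if that side lies on $\partial\Omega$. The function $\hat v=\sum\chi_kv^k$ has the required trace, and
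$$\nabla\hat v=\sum\chi_k\nabla v^k+\Phi,\qquad \Phi=\sum v^k\nabla\chi_k .$$
The first sum has $L^2(\Omega_R)$ norm at most $C|v|_B$.

In a corner sector, $|\Phi|=\frac2{\pi r}|v^k-v^l|$. By the Poincaré inequality in $\theta$, the norm of $\Phi$ over all sectors at cross points is at most $\|d_v\|_0+C|v|_B$. At a corner on $\partial\Omega$, each of $v^k,v^l$ vanishes on a side of the sector, so these sectors contribute at most $C|v|_B$. Outside the sectors, $\sum\nabla\chi_k=0$ and (3.4) bound the squared norm of $\Phi$ by $C(|d_v(0)|^2+|v|_B^2)$. Adding the squared norms and using (3.3), we obtain
$$|\hat v|_{1,\Omega_R}\le\|d_v\|_0+C|v|_B .$$
This proves (3.8).

For $v\in W_B$, let $\hat v_h$ be the Scott-Zhang interpolant [13] of $\hat v$ in each red square. It preserves the piecewise linear trace. On an element $T$ with patch $\widetilde T$ in that square, it satisfies
$$|\hat v-\hat v_h|_{1,T}\le C\inf_{p\in\mathbb R^2}\|\nabla\hat v-p\|_{0,\widetilde T}.$$
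Take $p=0$ within distance $Ch$ of a corner, and take the mean of $\Phi$ over $\widetilde T$ elsewhere. With $r$ the distance to the nearest corner,
$$|\hat v-\hat v_h|^2_{1,\Omega_R}\le C\Big(|v|_B^2+\int_{r<Ch}|\Phi|^2+h^2\int_{r>h}|\nabla\Phi|^2\Big).$$
In the sectors, $|\nabla\Phi|\le Cr^{-1}\sum|\nabla v^k|+Cr^{-2}|v^k-v^l|$. The Poincaré inequalities used above therefore bound the last two terms by a constant times the sum of $|v|_B^2$ and the left side of (3.6). Hence $|\hat v-\hat v_h|_{1,\Omega_R}\le C|v|_B$, which completes (3.9). ∎

Introduce on $X$ the inner product
$$(v,w)_*=b(v,w)+\epsilon\int_0^\infty d_v\cdot d_w .$$
By (3.8), the norms $\|\cdot\|_a$ and $\|\cdot\|_*$ are uniformly equivalent, and polarization gives
$$|(v,w)_a-(v,w)_*|\le C\sqrt\epsilon\,\|v\|_*\|w\|_*.\tag{3.10}$$
On quasi-uniform meshes the same holds for $(\cdot,\cdot)_h$ on $W_B$.

Next we account for the elimination of the cross points. Define a symmetric form $\tilde a_R$ on $Y$ by $\langle\widetilde Sy,y\rangle=|y|_B^2+\epsilon\tilde a_R(y,y)$. Equivalently,
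$$\tilde a_R(y,y)=\min_{\psi\in Z}\big(|y+\psi|_{R,h}^2+\epsilon^{-1}|\psi|_B^2\big).\tag{3.11}$$

**Lemma 3.3.** *On every mesh, for $\psi\in Z$ and $v\in W_B$,*
$$|\psi|_{R,h}+\|d_\psi\|_0+|d_\psi(0)|\le C|\psi|_B,\tag{3.12}$$
$$\sqrt\epsilon\,\|d_v\|_0\le\big((1+C\epsilon)\sqrt{\kappa-1}+C\sqrt\epsilon\big)|v|_B.\tag{3.13}$$

*Proof.* Since $\psi$ vanishes at the interface nodes adjacent to each cross point, $\sum_c\psi(c)^2\le C|\psi|_B^2$. Extending $\psi$ into $\Omega_R$ by the nodal basis functions of the cross points gives $|\psi|_{R,h}\le C|\psi|_B$. The rest of (3.12) follows from $|\psi|_R\le|\psi|_{R,h}$, (3.8) and (3.3).

Take a mesh edge on $\Gamma$ with neither endpoint at a corner. Let $y$ be the $Y$-component of the nodal basis function of one endpoint. Its values at the endpoints are 1 and 0, so $|y|_B\ge 1/C$. Also $|y|_{R,h}\le C$ by (3.12). Thus $\lambda_{\min}\le1+C\epsilon$, and $\lambda_{\max}\le(1+C\epsilon)\kappa$.

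For all $y\in Y$ and $\psi\in Z$ we have $|y|_{R,h}\le|y+\psi|_{R,h}+C|\psi|_B$. By (3.11) and the Cauchy-Schwarz inequality,
$$\epsilon|y|_{R,h}^2\le(1+C\epsilon)\,\epsilon\,\tilde a_R(y,y)\le(1+C\epsilon)(\lambda_{\max}-1)|y|_B^2 .$$
If $y$ is the $Y$-component of $v$, then $\|d_v\|_0\le|y|_{R,h}+C|v|_B$ and $|y|_B\le|v|_B$. This proves (3.13). ∎

Let $j=D\bar x$, where $D^TD\bar x=F$. We multiply $f$ by a constant so that $|j|=1$. Then $\|f\|_0\le C$ by (2.3).

For $\omega\in H^1(0,\infty)$ we define a function $J\omega$ on $\Omega_B$. It equals $\omega(0)\bar x_i$ in the $i$th black square outside the discs at the cross points. In the sectors $c^\pm$ it equals
$$\tfrac12\omega(0)(\bar x_{c^+}+\bar x_{c^-})\pm\tfrac12\omega(s)j_c.$$
The extension $\hat v$ in the proof of Lemma 3.2 shows that $J\omega\in X$. By (3.1),
$$d_{J\omega}=\omega j,\qquad b(J\omega,v)=\int_0^\infty\omega'\,j\cdot d_v'.\tag{3.14}$$
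In particular, $z=J(\epsilon^{-1/2}e^{-\sqrt\epsilon s})$ satisfies
$$(z,v)_*=j\cdot d_v(0),\qquad\|z\|_*=1/\delta.\tag{3.15}$$
The following lemma is a quantitative form of Keller's corner approximation [6].

**Lemma 3.4.** *We have $\|u-z\|_*\le C$. For $v\in X$,*
$$|(f,\mathcal Hv)-j\cdot d_v(0)|\le C|v|_B,\tag{3.16}$$
$$\eta(v)=(1+O(\delta))\,\delta\|z-v\|_*+O(\delta).\tag{3.17}$$
*On quasi-uniform meshes, (3.16) also holds with $\mathcal H_h$ for $v\in W_B$.*

*Proof.* Green's formula gives
$$(f,\mathcal Hv)=\int_{\Omega_B}fv-\int_\Gamma v\,\partial_n\phi_f .$$
By $H^2$ regularity on a square, $\|\partial_n\phi_f\|_{0,\Gamma}\le C$. Replacing $v$ in each black square by $x_i(v)$ therefore changes the right side by at most $C|v|_B$. The result is $F\cdot x(v)=j\cdot Dx(v)$, so (3.4) gives (3.16).

By (3.10), (3.15) and (3.16), $|(u-z,v)_a|\le C\|v\|_a$ for all $v\in X$. Hence $\|u-z\|_*\le C$, and (3.17) follows.

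Finally, let $I_h$ denote nodal interpolation. By (3.7) and (3.9),
$$|(f,\mathcal H_hv-\mathcal Hv)|=\Big|\int_{\Omega_R}\nabla(\phi_f-I_h\phi_f)\cdot\nabla\mathcal H_hv\Big|\le ChL|v|_B\le C|v|_B.\qquad∎$$

## 4 The case of quasi-uniform meshes

In this section the mesh is quasi-uniform. Suppose that $\omega$ is $C^2$ on $[0,L]$ and vanishes for $s\ge L$. Put
$$[\omega]=\max_{[0,L]}(|\omega'|+|\omega''|),\qquad J_h\omega=I_hJ\omega\in W_B.$$
The error $e=J\omega-J_h\omega$ satisfies
$$|e|_B\le C[\omega],\qquad|d_e(s)|\le C[\omega]\exp(-\pi|s-L|/4).\tag{4.1}$$

To see this, note that $J\omega$ is constant for $r<h/4$. For $h/4<r<1/4$, its derivatives of order $k=1,2$ are bounded by $C[\omega]|j_c|r^{-k}$. Thus $|\nabla e|\le C[\omega]|j_c|$ on elements meeting the circle $r=1/4$, and $|\nabla e|\le C[\omega]|j_c|h(r+h)^{-2}$ on the other elements in the disc. Since $e$ vanishes at all nodes, including $c$, we also have $|e|\le C[\omega]|j_c|\min\{h/r,r/h\}$. These bounds give (4.1).

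By (3.9) and (3.11),
$$\big|\tilde a_R(y,y)^{1/2}-\|d_y\|_0\big|\le C|y|_B\qquad\forall y\in Y.\tag{4.2}$$

### 4.1 Condition number estimate

**Theorem 4.1.** *On quasi-uniform meshes, for all $0<\epsilon\le1$,*
$$\kappa=1+\epsilon\Big(\frac{64}{\pi^4}\log^2\frac Hh+O\Big(\log\frac Hh\Big)\Big).$$
*In particular, $\sqrt{\kappa-1}=2t/\pi+O(\sqrt\epsilon)$.*

*Proof.* By (4.2) and (3.7),
$$1\le\lambda_{\min}\le\lambda_{\max}\le1+\epsilon(2L/\pi+C)^2.$$
This settles the case of bounded $L$, so we assume that $L$ is large.

Take $\omega=L\cos(\pi s/(2L))$ on $[0,L]$. Then $[\omega]\le C$, $\|\omega'\|_0^2=\pi^2L/8$ and $\|\omega\|_0=(2L/\pi)\|\omega'\|_0$. Integration by parts in (3.14), together with (4.1), gives $|b(J\omega,e)|\le C$. Hence $v=J_h\omega$ satisfies $|v|_B^2=\|\omega'\|_0^2+O(1)$ and $\|d_v\|_0=\|\omega\|_0+O(1)$. Therefore
$$\|d_v\|_0=(2L/\pi+O(1))|v|_B.\tag{4.3}$$
For the $Y$-component $y$ of $v$, (3.11) and (3.9) give
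$$\tilde a_R(y,y)^{1/2}\ge(2L/\pi-C)|v|_B\ge(2L/\pi-C)|y|_B.$$
Thus $\lambda_{\max}=1+\epsilon(4L^2/\pi^2+O(L))$.

To estimate $\lambda_{\min}$, make the same construction with the colours exchanged. Normalize the function to have Dirichlet integral 1 over $\Omega_R$. Let $v\in W_B$ be its discrete harmonic extension, and write $v=y+\psi\in Y\oplus Z$. By (4.3) and (3.9) with the colours exchanged, both $|v|_B$ and $|y|_B$ equal $2L/\pi+O(1)$. Hence $|\psi|_B^2\le CL$, and
$$\tilde a_R(y,y)\le|y|_{R,h}^2\le(1+C|\psi|_B)^2\le CL.$$
It follows that $\lambda_{\min}=1+O(\epsilon/L)$. Therefore $\kappa-1=\epsilon(4L^2/\pi^2+O(L))$. ∎

### 4.2 Error of the discrete solution

**Theorem 4.2.** *On quasi-uniform meshes, under (2.3),*
$$\eta(u_h)=\sqrt{1-\tanh t}+O(\epsilon^{1/4}),\qquad \eta(u_h)^2=\frac2{1+e^{\pi\sqrt{\kappa-1}}}+O(\epsilon^{1/4}).$$
*Moreover, the means over the floating black squares satisfy*
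$$\big|D\big(x(u_h)-\tanh(t)\,x(u)\big)\big|\le C\epsilon^{1/4}|Dx(u)|.$$

*Proof.* Let
$$\omega_L(s)=\frac{\sinh(\sqrt\epsilon(L-s))}{\sqrt\epsilon\cosh t}\quad(0\le s\le L),$$
extended by zero, and put $z_L=J\omega_L$. Then $[\omega_L]\le2$. Integration by parts gives
$$(z_L,v)_*=j\cdot d_v(0)-\frac{j\cdot d_v(L)}{\cosh t},\qquad \|z_L\|_*^2=(z,z_L)_*=\frac{\tanh t}{\sqrt\epsilon}.\tag{4.4}$$
By (3.6), (3.10), (3.16) and (4.1), we have $|(u_h-J_h\omega_L,v)_h|\le C\|v\|_h$ for all $v\in W_B$. Hence
$$\|u_h-z_L\|_*\le C.\tag{4.5}$$
Since $\delta^2\|z-z_L\|_*^2=1-\tanh t$, the first formula follows from (3.17). The second follows from Theorem 4.1.

By (3.3), $|d_v(0)|\le\|v\|_*/\delta$. Combining this with (3.4), Lemma 3.4 and (4.5), we obtain
$$Dx(u)=\delta^{-2}j+O(\delta^{-1}),\qquad Dx(u_h)=\delta^{-2}\tanh(t)\,j+O(\delta^{-1}).$$
This proves the last assertion. ∎

**Remark 1.** Suppose that $\epsilon(1+\log(H/h))^2\to0$, which is the regime where the bounds of [9, 11] tend to 1. Then $\eta(u_h)\to1$, and the computed means become negligible compared with the true ones. The P1 checkerboard experiments of [11], with fixed mesh and growing contrast, approach this limit. The conclusion concerns $u_h$ itself, so it holds whichever solver is used.

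### 4.3 Error of the iterates

Let $P_n$ be the Legendre polynomial of degree $n=2m$. Define
$$\Sigma_e=\sum_{k\text{ even}}t^{-k}P_n^{(k)}(1),\qquad\Sigma_o=\sum_{k\text{ odd}}t^{-k}P_n^{(k)}(1),\qquad\tau_m(t)=\frac{\Sigma_o}{\Sigma_e}.$$
These are the even convergents of Lambert's continued fraction. For example,
$$\tau_1(t)=\frac{3t}{3+t^2},\qquad\tau_2(t)=\frac{105t+10t^3}{105+45t^2+t^4}.$$
The link between one-dimensional discretizations and rational approximation is classical; see, for instance, [4]. The calculation at the end of the next proof is that of Lanczos' tau method. In Theorem 4.3 and its proof, constants may also depend on $m$.

**Theorem 4.3.** *On quasi-uniform meshes, under (2.3),*
$$\eta(u^m)=\sqrt{1-\tau_m(t)}+O(\epsilon^{1/4}),$$
*uniformly in $h$ and $H$. The same formula holds for the minimum of $\eta$ over $\psi_f+E\mathcal K_m$.*

*Proof.* We show that the Krylov space is close to a space of polynomials in $s$. For an odd polynomial $q$ of degree at most $2m+1$, put
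$$|q|^2=\int_0^1q'^2,\qquad\omega_q(s)=Lq(1-s/L)\quad(0\le s\le L),\qquad z_q=J\omega_q,$$
where $\omega_q$ is extended by zero. Then $[\omega_q]\le C|q|$, and
$$\|z_q\|_*^2=L\int_0^1(q'^2+t^2q^2)\ge C^{-1}L(1+t)^2|q|^2.\tag{4.6}$$
For $\varphi\in W_B$, integration by parts and (3.6) give
$$b(z_q,\varphi)=q'(1)\,j\cdot d_\varphi(0)-L^{-2}\int_0^L\omega_{q''}\,j\cdot d_\varphi+O(|q||\varphi|_B).\tag{4.7}$$
By (3.12), this is $O(|q||\varphi|_B)$ for $\varphi\in Z$. Together with (4.1) and (3.12), this shows that the $Y$-component $y_q$ of $J_h\omega_q$ satisfies
$$|y_q-z_q|_B+\|d_{y_q}-\omega_qj\|_0\le C|q|.\tag{4.8}$$

By (4.2), (3.7) and (3.9), for $y,\varphi\in Y$,
$$\Big|\tilde a_R(y,\varphi)-\int d_y\cdot d_\varphi\Big|\le CL|y|_B|\varphi|_B,\tag{4.9}$$
$$\|Ey-y\|_h^2=\epsilon\big(|y|_{R,h}^2-\tilde a_R(y,y)\big)\le C\epsilon L|y|_B^2.\tag{4.10}$$

The operator $A_0=(A-I)/(\epsilon L^2)$ generates the same Krylov spaces as $A$. It satisfies $b(A_0y,\varphi)=L^{-2}\tilde a_R(y,\varphi)$, so it is uniformly bounded in $|\cdot|_B$. Let $Gq$ be the odd polynomial with $(Gq)''=-q$ and $(Gq)'(1)=0$. For $\deg q<2m$, (4.7)–(4.9) give
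$$|A_0y_q-y_{Gq}|_B\le C|q|.$$

Put $q_0(\xi)=\xi$ and $\gamma=L^{-1/2}+\sqrt\epsilon$. By (3.16), (3.12) and (4.10),
$$b(g,\varphi)=j\cdot d_\varphi(0)+O(\gamma\sqrt L\,|\varphi|_B)\qquad\forall\varphi\in Y.$$
Comparison with (4.7) gives $|g-y_{q_0}|_B\le C\gamma\sqrt L$. By induction,
$$|A_0^kg-y_{G^kq_0}|_B\le C\gamma\sqrt L\qquad(0\le k<m).$$

The polynomials $G^kq_0$, $0\le k<m$, form a basis of the space $\mathcal P_m$ of odd polynomials of degree less than $2m$. Define a linear map $q\mapsto v_q$ from $\mathcal P_m$ onto $E\mathcal K_m$ by $G^kq_0\mapsto EA_0^kg$. We have $\|Ey\|_h\le\|y\|_h\le C(1+t)|y|_B$. Hence the last estimate, (4.8), (4.10) and (4.6) imply
$$\|v_q-z_q\|_*\le C\gamma\sqrt L(1+t)|q|\le C\gamma\|z_q\|_* .$$

Let $\Pi$ and $\Pi_m$ be the $*$-orthogonal projections onto $\{z_q:q\in\mathcal P_m\}$ and $E\mathcal K_m$, respectively. Then $\|\Pi-\Pi_m\|\le C\gamma$. This follows from the last estimate for small $\gamma$, and is trivial otherwise.

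By (4.4) and (3.6),
$$\Pi z=\Pi z_L,\qquad\|\Pi_m(z-z_L)\|_*\le C,\qquad\gamma\|z_L\|_*\le\gamma\min\{\sqrt L,1/\delta\}\le2.$$
Thus $\|\Pi_mz-\Pi z\|_*\le C$. By (3.10), the $h$-orthogonal and $*$-orthogonal projections of $u_h$ onto $E\mathcal K_m$ differ by at most $C\sqrt\epsilon\|u_h\|_*\le C$. Also $\|\psi_f\|_h\le C$, by (3.16) and (3.12). Using (4.5), we conclude that $\|u^m-\Pi z\|_*\le C$. By (3.17), both quantities in the theorem equal
$$\delta\|z-\Pi z\|_*+O(\delta).$$

It remains to compute $\Pi z=z_q$. By (3.15) and (4.6),
$$\int_0^1(q'p'+t^2qp)=p(1)\quad\forall p\in\mathcal P_m,\qquad\delta^2\|\Pi z\|_*^2=tq(1).$$
Orthogonality of $P_n$ gives $\int_0^1P_n'p=p(1)$ for $p\in\mathcal P_m$. Hence $-q''+t^2q=\beta P_n'$ with $\beta=1-q'(1)$. Its polynomial solution is
$$q=\beta\sum_{k\ge0}t^{-2k-2}P_n^{(2k+1)}.$$
Thus $q'(1)=\beta(\Sigma_e-1)$, so $\beta=1/\Sigma_e$ and $tq(1)=\Sigma_o/\Sigma_e=\tau_m(t)$. ∎

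Let $\ell=0.66274\ldots$ be the Laplace limit, that is, the zero of
$$\zeta(x)=\sqrt{1+x^2}+\log\frac{x}{1+\sqrt{1+x^2}}.$$

**Theorem 4.4.** *Assume (2.3) and fix $m$. Take the infimum over all meshes with given shape-regularity and quasi-uniformity constants, chosen so that the uniform meshes are included. Then*
$$\lim_{\epsilon\to0}\ \inf_{\text{meshes}}\eta(u^m)=\eta_m^*:=\big(1-\max_{t>0}\tau_m(t)\big)^{1/2}.$$
*There is an absolute constant $C$ such that, for all $m\ge1$,*
$$C^{-1}e^{-2\ell m}\le\eta_m^*\le Ce^{-2\ell m},\qquad e^{-2\ell}=0.2656\ldots$$

*Proof.* The values of $t$ on uniform meshes become dense in $(0,\infty)$ as $\epsilon\to0$. The limit therefore follows from Theorem 4.3.

Write $1-\tau_m=2\Theta/(1+\Theta)$, where $\Theta=(\Sigma_e-\Sigma_o)/(\Sigma_e+\Sigma_o)$. Repeated integration by parts gives
$$\Sigma_e+\Sigma_o=te^t\int_1^\infty e^{-t\xi}P_n\,d\xi,\qquad\Sigma_e-\Sigma_o=te^{-t}\int_{-\infty}^1e^{t\xi}P_n\,d\xi .$$
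With $\mu=n+\frac12$, the modified Bessel functions satisfy [12, §10.54]
$$\int_{-1}^1e^{t\xi}P_n\,d\xi=\sqrt{2\pi/t}\,I_\mu(t),\qquad\int_1^\infty e^{-t\xi}P_n\,d\xi=\sqrt{2/(\pi t)}\,K_\mu(t).$$
Since $P_n$ is even,
$$\Theta=e^{-2t}\big(1+\pi I_\mu(t)/K_\mu(t)\big)>0.$$
Thus $0<\tau_m<1$. As $\tau_m$ tends to zero at both ends of $(0,\infty)$, its maximum exists and $\eta_m^*>0$.

By [12, (10.41.3), (10.41.4)], as $\mu\to\infty$,
$$\pi I_\mu(\mu x)/K_\mu(\mu x)=(1+o(1))e^{2\mu\zeta(x)}$$
uniformly in $x>0$. Hence
$$\Theta(\mu x)=e^{-2\mu x}+(1+o(1))e^{2\mu(\zeta(x)-x)}.$$
The first exponent decreases in $x$. The second increases, because $\zeta'(x)=\sqrt{1+x^2}/x>1$. They agree at $x=\ell$. Therefore $\min\Theta$ lies between $(1+o(1))e^{-2\mu\ell}$ and $(2+o(1))e^{-2\mu\ell}$, which gives the result. ∎

**Remark 2.** The formulas give $\eta_1^*\approx0.366$, at $t=\sqrt3$, and $\eta_2^*\approx0.101$, at $t\approx3.05$. On a fixed mesh, the algebraic error is reduced by a factor $O(\epsilon)$ in one step. Yet in the high contrast limit, one step leaves a true error of more than 36% on every quasi-uniform mesh. Relaxed D-N iterates starting from zero lie in $\mathcal K_m$, so no choice of relaxation parameters improves these values.

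## 5 The case of general meshes and spaces

Local refinement at the cross points is the usual remedy for the singularity. We now show that it cannot improve the relation of Theorem 4.2. On a strongly graded mesh, (4.1) is no longer available, and different cross points may be resolved to different depths. We therefore build the test functions from pieces of the approximation itself.

**Theorem 5.1.** *Assume (2.3). On every shape-regular mesh, every $v\in W_B$ satisfies*
$$\eta(v)^2\ge\frac2{1+e^{\pi\sqrt{\kappa-1}}}-C\epsilon^{1/4},$$
*where $C$ depends only on $C_f$ and the shape regularity.*

*Proof.* By (3.15), the squared cosine of the $*$-angle between $z$ and $v\ne0$ is at most $\sqrt\epsilon|d_v(0)|^2/\|v\|_*^2$. In view of (3.17), it suffices to prove
$$\sqrt\epsilon\,|d_v(0)|^2\le\Big(\tanh\big(\tfrac\pi2\sqrt{\kappa-1}\big)+C\delta\Big)\|v\|_*^2.\tag{5.1}$$
Put $M=1/\delta$, so that $M\sqrt\epsilon=\delta$.

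**Step 1. We make $v$ constant near a sequence of arcs.** By shape regularity, there is $\Lambda\ge2$ such that $\max_Tr\le\Lambda\min_Tr$ for every element $T$ not having $c$ as a vertex. Let $s_*=\frac{12}\pi\log\Lambda$. Since $\epsilon\le\epsilon_0$, we may assume $M\ge2s_*$.

For $s_0\in[s_*,s_*+M]$, put $s_n=s_0+nM$, $n\ge0$, and let $r_n$ be the corresponding radius. Call $s_n$ a *cut* at $c$ if $r_n\ge\Lambda^2h_c$. Its *collar* in either black sector is the set $|s-s_n|<s_*$, that is, $\Lambda^{-3}<r/r_n<\Lambda^3$. By averaging over $s_0$, we can choose $s_0$ so that the energy of $v$ in all collars is at most $2s_*|v|_B^2/M$.

For each collar, take a radial cutoff $0\le\chi\le1$ with $|\nabla\chi|\le C/r_n$. Let it equal 1 for $\Lambda^{-1}\le r/r_n\le\Lambda$ and be supported in $\Lambda^{-2}<r/r_n<\Lambda^2$. Subtract from $v$ the function $I_h(\chi(v-\bar v))$ in that black square, where $\bar v$ is the mean of $v$ over the collar. This function is supported in the collar. Comparing nodal values gives
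$$|I_h(\chi(v-\bar v))|_{1,T}\le C\big(|v|_{1,T}+r_n^{-1}\|v-\bar v\|_{0,T}\big).$$
By the Poincaré inequality, its energy is at most $C$ times that of $v$ in the collar.

These modifications increase $|v|_B^2$ by a factor of at most $1+C\delta$. They change $d_v$ by at most $C|v|_B$ in $L^2$, and they preserve $d_v(0)$. So they increase $\|v\|_*^2$ by a factor of at most $1+C\delta$. In proving (5.1), we may therefore assume that, in each black square, $v$ is constant on the union of the elements meeting a given cut arc.

**Step 2. We replace each cross point by an interval.** Let $s_0,\dots,s_p$ be the cuts at $c$, and reset $s_{p+1}=\infty$. Let $\beta_n$ be the black energy of $v$ in the layer $s_n<s<s_{n+1}$. Put
$$\Delta_n=d_{v,c}(s_n)-d_{v,c}(s_{n+1}),\qquad\xi_0=0,\qquad\xi_{n+1}=\xi_n+\Delta_n^2/\beta_n,\qquad R_c=\xi_{p+1},$$
where $0/0=0$. By (3.2), $\xi_{n+1}-\xi_n\le M$ for $n<p$. Since $s_p$ is the last cut, (3.5) gives $\xi_{p+1}-\xi_p\le CM$.

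Put $\sigma_c=d_{v,c}(s_0)$. If there is no cut at $c$, put $\sigma_c=R_c=0$. Cross points with $R_c=0$ have $\sigma_c=0$ and are omitted from the sums below. Let $b_0$ be the black energy of $v$ outside all layers. By (3.2), and by (3.5) at cross points without cuts,
$$|d_v(0)-\sigma|^2\le CMb_0.\tag{5.2}$$

Call $w=(w_c)$ *admissible* if $w_c\in H^1(0,R_c)$, $w_c(0)=\sigma_c$ and $w_c(R_c)=0$. Write $\|w\|_0^2=\sum_c\int_0^{R_c}w_c^2$. If $\varphi\in W_B$ satisfies $d_{\varphi,c}(s_n)=w_c(\xi_n)$ at all cuts, then
$$\|w\|_0\le\|d_\varphi\|_0+CM(|\varphi|_B+\|w'\|_0).\tag{5.3}$$
Indeed, for $n<p$ compare both functions with their common value at the left endpoint, and use $\xi_{n+1}-\xi_n\le s_{n+1}-s_n=M$. On the last interval use $w_c(R_c)=0$.

Every admissible $w$ has such a $\varphi$. Set $\varphi=v$ outside the layers. In the $n$th layer of each black sector, set
$$\varphi=\alpha_nv+\text{const},\qquad\alpha_n=\frac{w_c(\xi_n)-w_c(\xi_{n+1})}{\Delta_n},$$
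with $\alpha_n=0$ if $\Delta_n=0$. Choose the constants successively so that $\varphi$ is continuous across the cuts. By Step 1, $\varphi$ is piecewise linear. It is continuous at $c$ because $\sum\alpha_n\Delta_n=\sigma_c$. Thus $\varphi\in W_B$. Moreover, $\alpha_n^2\beta_n\le\int_{\xi_n}^{\xi_{n+1}}w_c'^2$, so $|\varphi|_B^2\le b_0+\|w'\|_0^2$.

Combining (5.3) with (3.13), we find $k=(1+C\epsilon)\sqrt{\kappa-1}+C\delta$ with $k>\delta$ such that
$$\epsilon\|w\|_0^2\le(k-\delta)^2\big(b_0+\|w'\|_0^2\big)\qquad\text{for all admissible }w.\tag{5.4}$$

**Step 3. We derive two inequalities for $t_c=\sqrt\epsilon R_c$.** Adding large multiples of $\sin(\pi\xi/R_c)$ to one component in (5.4) shows that $t_c\le\pi(k-\delta)<\pi k$. We may therefore take
$$w_c(\xi)=\sigma_c\frac{\sin(\sqrt\epsilon(R_c-\xi)/k)}{\sin(t_c/k)}.$$
For this function, $\int(w_c'^2-\epsilon k^{-2}w_c^2)=\sqrt\epsilon\,k^{-1}\cot(t_c/k)\sigma_c^2$. Hence (5.4) gives
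$$\sqrt\epsilon\sum_c\cot(t_c/k)\,\sigma_c^2\ge-kb_0.\tag{5.5}$$

Next let $w_c$ be piecewise linear with $w_c(\xi_n)=d_{v,c}(s_n)$. Then $b_0+\|w'\|_0^2\le|v|_B^2$, and (5.3) applies with $\varphi=v$. The minimum of $\int(w_c'^2+\epsilon w_c^2)$ over admissible functions is $\sqrt\epsilon\coth(t_c)\sigma_c^2$. Therefore
$$(1+C\delta)\|v\|_*^2\ge b_0+\sqrt\epsilon\sum_c\coth(t_c)\,\sigma_c^2.\tag{5.6}$$

**Step 4. We combine them by convexity.** For $0<\vartheta<\pi$, regard $\coth(k\vartheta)$ as a function of $\cot\vartheta$. Its derivative is $k\sin^2\vartheta/\sinh^2(k\vartheta)$. This decreases in $\vartheta$, since both $\sin\vartheta/\vartheta$ and $\vartheta/\sinh(k\vartheta)$ do. So it increases in $\cot\vartheta$, and the function is convex. Its tangent at $\vartheta=\pi/2$ gives
$$\coth t_c\ge\coth\frac{\pi k}2+\frac{k}{\sinh^2(\pi k/2)}\cot\frac{t_c}k .$$
Insert this in (5.6) and use (5.5). Since $k^2/\sinh^2(\pi k/2)\le4/\pi^2<1/2$,
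$$(1+C\delta)\|v\|_*^2\ge\tfrac12b_0+\sqrt\epsilon\coth(\pi k/2)\,|\sigma|^2 .$$
By (5.2) and the Cauchy-Schwarz inequality,
$$\sqrt\epsilon\,|d_v(0)|^2\le\big(\tanh(\pi k/2)+CM\sqrt\epsilon\big)(1+C\delta)\|v\|_*^2.$$
Finally, $\tanh'x$ and $x\tanh'x$ are bounded, so $\tanh(\pi k/2)\le\tanh(\frac\pi2\sqrt{\kappa-1})+C\delta$. This proves (5.1). ∎

**Remark 3.** Suppose that $\epsilon\to0$ and that uniformly shape-regular meshes achieve a fixed accuracy $\eta\in(0,1)$. Then
$$\liminf\kappa\ge1+\frac1{\pi^2}\log^2\Big(\frac2{\eta^2}-1\Big).$$
By Theorem 4.2 this value is attained. It is about $3.84$ for $\eta=0.1$ and $10.94$ for $\eta=0.01$. Grading may save many unknowns, but it does not lower the limiting condition number at a given accuracy.

Last, let $V\subset H^1_0(\Omega)$ be any finite-dimensional space, for example a high-order or enriched one. Define its Schur forms $S_R,S_B$ by minimizing the $\nu$-weighted red and black energies over the functions in $V$ with a given trace on $\Gamma$. The unrelaxed D-N iteration on $\Gamma$ has error operator $-S_B^{-1}S_R$. Its convergence factor is the least $\rho$ with $S_R\le\rho S_B$.

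**Theorem 5.2.** *Assume (2.3). If $\rho\le1$, then every $v\in V$ satisfies*
$$\eta(v)^2\ge\frac{(1-\sqrt\rho)^2}{1+\rho}-C\epsilon^{1/4},$$
*where $C$ depends only on $C_f$. As $\epsilon\to0$, the bound is attained for every limiting value of $\rho$ in $(0,1]$.*

*Proof.* The definition of $\rho$ gives $\epsilon|v|_R^2\le\rho|v|_B^2$. Since $2x/(1+x^2)$ increases on $[0,1]$, (3.3) and (3.8) yield
$$\sqrt\epsilon|d_v(0)|^2\le2\sqrt\epsilon|v|_R|v|_B+C\sqrt\epsilon|v|_B^2\le\Big(\frac{2\sqrt\rho}{1+\rho}+C\sqrt\epsilon\Big)\|v\|_a^2 .$$
The bound follows from (3.10), (3.15) and (3.17).

For sharpness, fix $\rho_0\in(0,1]$ and let $V$ be spanned by $\mathcal HJ\omega$, where $\omega=\exp(-\sqrt{\epsilon/\rho_0}\,s)$. By (3.8) and (3.14), $\rho\to\rho_0$. The squared cosine of the $*$-angle between $J\omega$ and $z$ is exactly $2\sqrt{\rho_0}/(1+\rho_0)$. By (3.17), the best approximation from $V$ attains the bound in the limit. ∎

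**Remark 4.** If $\epsilon\to0$ and $\rho\to0$, the best relative error from $V$ thus tends to 1, whatever conforming space is chosen. Our results concern the two-dimensional square checkerboard, and the error formulas give no information below the level of their remainders. The relations involving $\kappa$ and $u^m$ concern Algorithm 2.1; we make no such claim for the two-level preconditioner of [9].
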